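# Sharp minimax dynamic regret for regular time-varying ARIMA models: evenly spaced breaks are harder than steady drift

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine the first-order asymptotics of the minimax dynamic regret for predicting a time-varying ARIMA$(p,d,q)$ process under quadratic loss. The ARMA part is assumed uniformly stable, invertible, and identifiable, and the noise is a bounded martingale difference of unit conditional variance. The coefficients follow a path of Fisher length at most $V$, fixed in advance. If $V/T\to0$ and $TV^2/\log^3T\to\infty$, the minimax expected regret is $(c_k+o(1))(k^2TV^2)^{1/3}$, where $k=p+q$ and $c_k$ depends on $k$ alone. One forecaster attains this value without knowing $T$ or $V$. As $k\to\infty$, $c_k$ converges to $(\log\nu)/(\nu-2)^{1/3}\approx1.153$, where $\nu\approx12.36$ solves $\nu\log\nu=3(\nu-2)$. For every $k$, evenly spaced breaks force at least this constant, whereas drift of speed at most $V/T$ forces at most $(12/\pi^2)^{1/3}\approx1.067$. The limit is identified through a sharp eigenvalue inequality for loaded strings.**

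## I. Introduction

A forecaster that tracks a changing time series model must keep relearning its coefficients. Dynamic regret measures the cost of doing so in terms of the horizon $T$ and the distance $V$ that the coefficients travel. Ding, Yuan, and Jovanović [1] brought this criterion to ARIMA prediction and obtained a bound of order $\max(\log T,\sqrt{TV})$ for a discounted Newton method.

Two questions remain. The first is how much a given amount of time variation must cost. The second is which kind of variation is the most costly. A path length budget can be spent on slow drift, on occasional large breaks, or on any mixture of the two. Drift and breaks can produce the same order of regret, so only sharp asymptotics can tell them apart.

**Our contribution:** We study both questions for the generative model of [1], moving average terms included. We use quadratic loss, the regularity conditions in Assumptions 1 and 2, and budgets satisfying $\log^{3/2}T/\sqrt T\ll V\ll T$. Theorem 1 shows that the minimax expected regret is asymptotic to $c_k(k^2TV^2)^{1/3}$, with no logarithmic factor and no price for adapting to $V$. When length is measured in the Fisher metric, $c_k$ depends on the model only through $k=p+q$.

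Theorem 2 computes $\lim_k c_k$ and shows that evenly spaced breaks, with an explicit spacing, attain the minimax value in this limit. At every order they cost at least 8% more than drift of bounded speed. For finite $k$ we have a variational formula for $c_k$ and no closed form. We do not claim that the forecaster is computationally efficient.

**Related work:** Static regret for ARMA and ARIMA prediction was studied in [2], [3]. The order $T^{1/3}V^{2/3}$ is known up to logarithmic factors for forecasting sequences of bounded variation [4] and for exp-concave losses [5]–[8]. Reference [8] also settles the dependence on dimension. The bounds in [5]–[8] allow arbitrary data, which ours do not. However, they do not identify a leading constant, and they do not directly cover the nonconvex dependence on moving average coefficients. Minimax rates for smoothly varying autoregressions appear in [9], [10].

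Our approach follows the Gaussian and minimax Bayes methods for sharp constants in offline estimation [11], [12]; see [13] for sequential coding in Gaussian models. The link between causal estimation error and mutual information is from [14], [15], and its use in minimax filtering is from [16]. Equally spaced point masses solve Krein's extremal problem for a single eigenvalue of a string [17]. Our Lemma 7 concerns a sum over eigenvalues, and its first step is the classical extremal property of symmetric strings [18]. The adaptive dyadic partitions are those of [19].

**Paper outline:** Section II sets up the prediction problem and its Gaussian counterpart. Section III gives the forecaster and the two theorems, which are proved in Sections IV and V. Section VI lists open questions, and the Appendix contains the remaining proofs.

## II. Online ARIMA Prediction

### A. ARIMA Model

The differenced series $Y_t=\nabla^dX_t$ obeys

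$$Y_t=\sum_{i=1}^p\alpha_t^iY_{t-i}+\sum_{j=1}^q\beta_t^j\epsilon_{t-j}+\epsilon_t, \tag{1}$$

with $X_t=\epsilon_t=0$ for $t\le0$. The coefficients $\theta_t=(\alpha_t,\beta_t)$ belong to a known set $\Theta\subset\mathbb R^k$, where $k=p+q\ge1$. We write $\mu_t=Y_t-\epsilon_t$, and $|\cdot|$ denotes the Euclidean norm.

For $\vartheta=(\alpha,\beta)$, let $A_\vartheta=1-\sum_i\alpha^iL^i$ and $B_\vartheta=1+\sum_j\beta^jL^j$, where $L$ is the backshift. The predictor with frozen coefficients $\vartheta$ is

$$f_t(\vartheta)=Y_t-(B_\vartheta^{-1}A_\vartheta Y)_t,$$

which depends only on past observations. The Fisher information $J(\vartheta)$ is the stationary covariance of the vector with entries $L^iA_\vartheta^{-1}\epsilon$ for $1\le i\le p$ and $L^jB_\vartheta^{-1}\epsilon$ for $1\le j\le q$, under unit white noise. The length of a path is

$$V(\theta)=\sum_{t=2}^T\big|J(\theta_{t-1})^{1/2}(\theta_t-\theta_{t-1})\big|.$$

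### B. Minimax Dynamic Regret

The adversary chooses the path and the law of the noise before the game begins. A forecast $\hat Y_t$ based on past observations gives $\hat X_t=\hat Y_t+\sum_{i=0}^{d-1}\nabla^iX_{t-1}$. We compare it with the oracle that knows the coefficients and the past noise. For martingale difference noise, the regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big((X_t-\hat X_t)^2-\epsilon_t^2\big)=\sum_{t=1}^T\mathbb E(\hat Y_t-\mu_t)^2. \tag{2}$$

Let $\mathcal R_T^\star(V)$ be the infimum over forecasters of the supremum of (2) over paths with $V(\theta)\le V$ and noise laws satisfying Assumption 1 below. By convexity, deterministic forecasters suffice. We work in the regime

$$T\to\infty,\qquad V/T\to0,\qquad TV^2/\log^3T\to\infty, \tag{3}$$

which includes every fixed $V>0$.

### C. Gaussian Tracking

Let $h=(h_1,\dots,h_K)$ be a sequence in $\mathbb R^k$, observed through

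$$z_j=h_j+N_j, \tag{4}$$

where the $N_j$ are independent standard Gaussian vectors. Put $\mathrm{TV}(h)=\sum_{j<K}|h_{j+1}-h_j|$. For random $h$ independent of the noise, put $v=\mathbb E[\,|h_1|+\mathrm{TV}(h)]$, and let $I(h;z)$ be the mutual information in nats. Define

$$\Gamma_k=\sup\frac{2I(h;z)}{(Kv^2)^{1/3}},\qquad c_k=\frac{\Gamma_k}{k^{2/3}}, \tag{5}$$

where the supremum is over all $K$ and all bounded random $h$ with $v>0$.

Fix $H=2+2\max_\Theta\|J\|^{1/2}$. Let $\mathcal H_K$ be the set of sequences with $\max_j|h_j|\le H$ and $\mathrm{TV}(h)\le H$. A *rule* $\hat h$ consists of maps $\hat h_j(z_1,\dots,z_{j-1})$ with values in the ball of radius $H$. Its risk is $r(\hat h,h)=\sum_j\mathbb E|\hat h_j-h_j|^2$.

## III. Main Results

### A. Aggregated Local Tracking

Our forecaster averages experts that linearize the model around a sequence of anchors. An expert has an integer parameter $a\ge2$, a window length $n\in\{2,4,8,\dots\}$, and a schedule. The schedule cuts time into consecutive segments. Each segment has an anchor $\vartheta$ in a fixed maximal $n^{-1/2}$-separated subset $\Theta_n$ of $\Theta$.

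A *frozen segment* has length $n2^{-i}$ with $1\le i\le\log_2n$. On it the expert predicts $f_t(\vartheta)$.

A *tracking segment* consists of $K\le a^3$ windows $W_1,\dots,W_K$ of length $n$. With $\psi_t=J(\vartheta)^{-1/2}\nabla f_t(\vartheta)$, the expert uses

$$z_j=\frac1{\sqrt n}\sum_{t\in W_j}\psi_t\big(Y_t-f_t(\vartheta)\big),\qquad \hat Y_t=f_t(\vartheta)+\frac{\psi_t^\top\hat h_j(z_1,\dots,z_{j-1})}{\sqrt n}\quad(t\in W_j). \tag{6}$$

Here $\hat h$ is a continuous rule minimizing $\max_{h\in\mathcal H_K}[r(\hat h,h)-a\,\mathrm{TV}(h)]$. Such a rule exists by Lemma 3.

The prior $\pi$ on experts is as follows.

- The pair $(a,n)$ has probability proportional to $(a\log n)^{-2}$.
- Each segment is of either type with probability $1/2$. The index $i$ has probability proportional to $2^{-i}$, and $K$ is uniform.
- The first anchor is uniform. An anchor $\vartheta'$ follows $\vartheta$ with probability proportional to $\exp(-\sqrt n\,|\vartheta'-\vartheta|)$.

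**Algorithm 1** Aggregated Local Tracking

1. **Input:** $(p,d,q)$, $\Theta$, and a bound $D$ on $|Y_t|$.
2. **Initialization:** $\pi_1=\pi$ and $\eta=1/(8D^2)$.
3. **for** $t=1,2,\dots$ **do**
4. &emsp;Clip the forecast $\hat Y_t^e$ of each expert $e$ to $[-D,D]$.
5. &emsp;Predict $\hat Y_t=\int\hat Y_t^e\,\pi_t(de)$ and observe $Y_t$.
6. &emsp;Set $\pi_{t+1}(de)\propto\exp(-\eta(Y_t-\hat Y_t^e)^2)\,\pi_t(de)$.
7. **end for**

### B. Sharp Dynamic Regret

*Assumption 1 (The noise):* For some filtration, $\epsilon_t$ is adapted, $\mathbb E[\epsilon_t|\mathcal F_{t-1}]=0$, $\mathbb E[\epsilon_t^2|\mathcal F_{t-1}]=1$, and $|\epsilon_t|\le M$, where $M>1$ is fixed.

*Assumption 2 (The coefficients):* (i) $\Theta$ is compact with nonempty interior. (ii) For $\vartheta\in\Theta$, the polynomials $A_\vartheta$ and $B_\vartheta$ have no zero in the closed unit disc, and $J(\vartheta)$ is nonsingular. (iii) There is a $D$ such that $|Y_t|\le D$ for every path in $\Theta$ and every noise bounded by $M$.

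Condition (iii) holds if $\sum_i|\alpha^i|<1$ on $\Theta$. All of Assumption 2 holds on a small enough ball around any point satisfying (ii).

**Theorem 1 (Minimax Dynamic Regret):** *Let Assumptions 1 and 2 hold. In the regime (3),*

$$\mathcal R_T^\star(V)=(c_k+o(1))\,(k^2TV^2)^{1/3}.$$

*The worst-case regret of Algorithm 1 has the same asymptotics.*

Let $\nu\approx12.36$ be the larger root of $\nu\log\nu=3(\nu-2)$, and set

$$c_\star=\frac{\log\nu}{(\nu-2)^{1/3}}\approx1.153,\qquad c_\circ=\Big(\frac{12}{\pi^2}\Big)^{1/3}\approx1.067.$$

**Theorem 2 (Breaks and Drift):** *(i) There is an absolute constant $C_0$ such that, for every $k\ge1$,*

$$c_\star\le c_k\le c_\star+C_0\,k^{-2/3}\log(2k).$$

*Under Assumptions 1 and 2, the following also hold in the regime (3).*

*(ii) Restrict the adversary to paths with $V(\theta)\le V$ that are constant on consecutive windows of length*

$$n_\star=\big\lceil(k(\nu-2))^{1/3}(T/V)^{2/3}\big\rceil.$$

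*Then the minimax regret is at least $(c_\star-o(1))(k^2TV^2)^{1/3}$.*

*(iii) Restrict the adversary to paths whose every step has Fisher length at most $V/T$. Then the minimax regret is at most $(c_\circ+o(1))(k^2TV^2)^{1/3}$.*

*Remark 1:* Fisher and Euclidean lengths are comparable on $\Theta$. Under a Euclidean budget, the minimax regret in the regime (3) therefore has exact order $T^{1/3}V^{2/3}$. This is smaller than $\sqrt{TV}$ by the factor $(T/V)^{1/6}$. The comparison with [1] is not literal, since the budget there refers to the per-round minimizers, whereas ours refers to the true coefficients.

*Remark 2:* In model (4), the discounted average $\hat h_{j+1}=\gamma\hat h_j+(1-\gamma)z_j$ has steady-state error $k(1-\gamma)/(1+\gamma)+s^2/(1-\gamma)^2$ against linear drift of speed $s$. As $s\to0$, the best $\gamma$ gives the constant $(27/16)^{1/3}\approx1.191$, which exceeds both $c_\circ$ and $c_\star$.

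## IV. Proof of Theorem 1

We write $\Gamma=\Gamma_k$. Theorem 2 (i), whose proof does not use Theorem 1, shows that $0<\Gamma<\infty$. In this section, constants $C$ depend only on $p$, $q$, $\Theta$, $M$, and $D$. Lemmas 3 and 4 are proved in Appendix A, and Lemma 5 in Appendix B.

**Lemma 3:** *Let $\mathcal H\subset\mathcal H_K$ be nonempty and compact, and let $a\ge0$. The problem $\min_{\hat h}\max_{h\in\mathcal H}[r(\hat h,h)-a\,\mathrm{TV}(h)]$ has a continuous solution. Its value is at most*

$$5H^2+\sup\big[2I(h;z)-a\,\mathbb E\,\mathrm{TV}(h)\big],$$

*where the supremum is over laws on $\mathcal H$. For $a\ge2$, the solution satisfies*

$$r(\hat h,h)\le a\,\mathrm{TV}(h)+\frac{4\Gamma^3K}{27a^2}+C\log a\qquad(h\in\mathcal H). \tag{7}$$

A bounded random sequence with $h_K=0$ is called a *loop*.

**Lemma 4:** *The supremum in (5) is unchanged when it is restricted to loops.*

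**Lemma 5:** *Let Assumptions 1 and 2 hold.*

*(i) Each path has deterministic numbers $w_t\ge0$ with $\sum_{t\le T}w_t^2\le CV(\theta)$ such that, for $\vartheta\in\Theta$,*

$$|\mu_t-f_t(\vartheta)|\le C\min\Big(|\theta_t-\vartheta|+w_t,\ \max_{s\le t}|\theta_s-\vartheta|\Big).$$

*(ii) Fix $K$ and $H'$. Suppose that on $K$ consecutive windows of length $n$, the sequence $h(t)=\sqrt n\,J(\vartheta)^{1/2}(\theta_t-\vartheta)$ has supremum norm and total variation at most $H'$. Let $h_j$ be its mean over $W_j$, and define $z_j$ by (6). As $n\to\infty$, $(z_j-h_j)_{j\le K}$ converges in law to $(N_j)_{j\le K}$, uniformly over paths, noise laws, anchors, and starting times.*

*(iii) In (ii), let $H'=H$ and fix a continuous rule $\hat h$. For all large $n$, uniformly in the same sense, the regret of (6) on these windows is at most $r(\hat h,h)+C$.*

Note that $\mathrm{TV}(h_1,\dots,h_K)$ is at most the total variation of $h(t)$, by Jensen's inequality.

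### A. Upper Bound

Fix $a$, and take $n$ large in terms of $a$. Extend the path by a constant to the next multiple $T'$ of $n$, and extend the noise by random signs. This can only increase (2).

For a time interval $\Delta$, let $u(\Delta)$ be $\sqrt n$ times the Euclidean variation of $\theta$ inside $\Delta$. Put $U=u([1,T'])\le C\sqrt n\,V$. We build a schedule from the path.

Call a window *rough* if $u>1$ on it. Halve each rough window repeatedly until every piece satisfies $|\Delta|\,u(\Delta)^2\le n$, and make the pieces frozen segments. A split at depth $i$ requires $u(\Delta)>2^{i/2}$, so there are at most $2^{-i/2}U$ such splits. Hence

$$\sum_{\text{frozen segments}}(1+\text{depth})\le CU. \tag{8}$$

Group the other windows greedily into maximal tracking segments with at most $a^3$ windows and with $u\le1$. At most $U$ of these segments end at a rough window. At most $2U$ end because one more window would make $u>1$. Their total number is therefore at most

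$$Q=1+3U+T'/(na^3).$$

Give each segment the anchor nearest to $\theta_t$ at its first time.

By Lemma 5 (i) and (8), the frozen segments contribute regret at most $C(U+V)$. Each tracking segment satisfies the hypothesis of Lemma 5 (iii). By uniform continuity of $J$, its $\mathrm{TV}(h)$ exceeds $\sqrt n$ times its Fisher length by at most $1/a$ when $n$ is large. By (7), the tracking segments contribute at most

$$a\sqrt n\,V+\frac{4\Gamma^3T'}{27a^2n}+CQ\log a.$$

Clipping does not increase these bounds, because $|\mu_t|\le D$.

The quadratic loss is $\eta$-exp-concave on $[-D,D]$. Thus Algorithm 1 loses at most $\eta^{-1}\log(1/\pi_0)$ more than this schedule, where $\pi_0$ is the prior mass of the experts that follow it up to time $T'$ [20, Sec. 3.3]. The first anchor and the pair $(a,n)$ contribute at most $C\log(an)$ to $\log(1/\pi_0)$. Since $\Theta_n$ is separated, each later anchor contributes at most $C+\sqrt n|\vartheta'-\vartheta|$, and these terms sum to at most $CQ$. By (8), the types and lengths contribute at most $CQ\log a$. Altogether,

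$$\mathcal R_T\le(a+C\log a)\sqrt n\,V+\Big(\frac{4\Gamma^3}{27}+\frac{C\log a}{a}\Big)\frac{T}{a^2n}+C\log(an). \tag{9}$$

The function $\lambda V+4\Gamma^3T/(27\lambda^2)$ has minimum $\Gamma(TV^2)^{1/3}$, attained at $\lambda=\frac23\Gamma(T/V)^{1/3}$. Fix an integer $a_0\ge2$. Choose a power of two $n$ with $a_0\le\lambda/\sqrt n<2a_0$, and let $a=\lceil\lambda/\sqrt n\rceil$. Under (3), $n\to\infty$ and $n\le T$ eventually, while $a$ stays in a finite set. Then (9) gives

$$\mathcal R_T\le\Big(1+\frac{C\log a_0}{a_0}+o(1)\Big)\Gamma\,(TV^2)^{1/3}.$$

Letting $a_0\to\infty$ proves the upper bound for Algorithm 1.

### B. Lower Bound

**Lemma 6:** *Let Assumptions 1 and 2 hold, and fix a loop $h$ with parameters $K$ and $v$. Suppose that $n\to\infty$, $n=o(T)$, and $\limsup Tv/(Kn^{3/2}V)<1$. Over paths with $V(\theta)\le V$ that are constant on consecutive windows of length $n$, the minimax regret is at least $(2I(h;z)-o(1))\,T/(Kn)$.*

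*Proof:* Fix an interior point $\vartheta$ of $\Theta$. Take $b=\lfloor T/(Kn)\rfloor$ independent copies $h^{(1)},\dots,h^{(b)}$ of the loop. On the $j$th window of the $i$th block of $K$ windows, set

$$\theta_t=\vartheta+n^{-1/2}J(\vartheta)^{-1/2}h_j^{(i)}.$$

After the last block, set $\theta_t=\vartheta$. For large $n$ the path stays in $\Theta$. By the law of large numbers and continuity of $J$, we have $V(\theta)\le V$ with probability tending to one.

Fix $s\in(1,M)$. For small $\delta$, let $P_\delta$ be the law on $\{-s,0,s\}$ with

$$P_\delta(\pm s)=\frac{1+\delta^2}{2s^2}\pm\frac{\delta}{2s}.$$

It has mean $\delta$ and variance $1$, and its Fisher information at $\delta=0$ equals $1$. Hence

$$2\,\mathrm{KL}(P_\delta\|P_{\delta'})=(1+o(1))(\delta-\delta')^2\qquad(\delta,\delta'\to0). \tag{10}$$

Given the path and the past, draw $Y_t-f_t(\vartheta)$ from $P_{\delta_t}$, where $\delta_t=\mu_t-f_t(\vartheta)$. By induction and Lemma 5 (i), $|\delta_t|\le C'n^{-1/2}$ for a constant $C'$ that also depends on the loop. The resulting noise satisfies Assumption 1 for large $n$.

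For any forecaster, clip $\hat Y_t-f_t(\vartheta)$ to $[-C'n^{-1/2},C'n^{-1/2}]$ and call the result $\hat\delta_t$. Clipping does not increase the regret, and it makes the regret $O(T/n)$ on every path in the construction. Paths that exceed the budget therefore contribute $o(T/n)$ to the average regret.

The conditional laws $P_{\hat\delta_t}$ define a law for $Y_1,\dots,Y_T$ that does not depend on the path. The average divergence to any such law is at least $I(\theta;Y)$. By (10) and the chain rule, the average regret is at least $(2-o(1))I(\theta;Y)$.

Let $z^{(i)}$ be the statistics (6) on block $i$. Independence of the copies and data processing give

$$I(\theta;Y)\ge\sum_iI(h^{(i)};z^{(i)}).$$

By Lemma 5 (ii) and weak lower semicontinuity of mutual information, each term is at least $I(h;z)-o(1)$, uniformly in $i$. ∎

For $\varepsilon>0$, take $n=\lceil(1+\varepsilon)(Tv/(KV))^{2/3}\rceil$ in Lemma 6. This yields

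$$\liminf\frac{\mathcal R_T^\star(V)}{(TV^2)^{1/3}}\ge\frac1{1+\varepsilon}\,\frac{2I(h;z)}{(Kv^2)^{1/3}}.$$

Letting $\varepsilon\to0$ and applying Lemma 4 completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

### A. Evenly Spaced Breaks

Let the $k$ coordinates of $h$ be independent, and set $h_0=h_K=0$. In each coordinate, let the increments $h_j-h_{j-1}$, $1\le j<K$, be centered Gaussian with variance $\nu-2$, covariance $1$ at lag one, and covariance $0$ at larger lags. This is a valid covariance because $\nu>4$.

The increments of the noise have covariance $-1$ at lag one. Hence $z_1,z_2-z_1,\dots,z_{K-1}-z_{K-2}$ are independent, with variances $\nu-1,\nu,\dots,\nu$ in each coordinate. Also $\mathbb E|h_{K-1}|=O(\sqrt K)$. As $K\to\infty$,

$$\frac{2I(h;z)}K\to k\log\nu,\qquad \frac vK\to\sqrt{\nu-2}\;\mathbb E|N_1|<\sqrt{k(\nu-2)}.$$

Replace $h$ by zero whenever $\max_j|h_j|$ exceeds a large threshold. This produces a loop and does not increase $v$. By lower semicontinuity, it loses arbitrarily little information. Thus $c_k\ge c_\star$, and Lemma 6 with $n=n_\star$ proves (ii).

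### B. An Inequality for Strings

To bound $c_k$ from above, we must rule out every other way of spending the budget. We encode each one as a string, in which durations become masses and jump sizes become lengths.

A *string* has masses $m_1,\dots,m_P>0$ and lengths $\ell_1,\dots,\ell_{P-1}>0$, with totals $m_{\rm tot}$ and $\ell_{\rm tot}$. Its eigenvalues $0=e_0<e_1<\dots<e_{P-1}$ are those of the symmetric tridiagonal matrix $\Lambda$ defined by

$$y^\top\Lambda y=\sum_j\frac1{\ell_j}\Big(\frac{y_{j+1}}{\sqrt{m_{j+1}}}-\frac{y_j}{\sqrt{m_j}}\Big)^2.$$

Let $g(e)=e-1-\log e$ for $0<e<1$, and let $g(e)=0$ for $e\ge1$. Put

$$G(x)=\frac{\log x-1+2/x}{\sqrt x},\qquad \kappa=G(\nu)=\frac{2(\nu-2)}{\nu^{3/2}}.$$

The equation for $\nu$ gives $3(\kappa/2)^{2/3}=c_\star$. The next lemma is proved in Appendix C.

**Lemma 7:** *Every string satisfies*

$$\sum_{i\ge1}g(e_i)\le\kappa\sqrt{m_{\rm tot}\,\ell_{\rm tot}}.$$

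*The constant is approached by long uniform strings with $m_j\ell_j=\nu$.*

To apply the lemma, regard $h$ as a step function on $[0,K)$. Let $\mathsf P_h$ be the law of $Z(t)=\int_0^th+\mathsf B(t)$, where $\mathsf B$ is a standard Brownian motion. By sufficiency, $I(h;Z)=I(h;z)$.

**Lemma 8:** *Partition $[0,K)$ into consecutive intervals $\Delta_1,\dots,\Delta_P$, and take a string with $m_j=|\Delta_j|$. There is a law $\mathsf Q$, depending only on the string, such that for every $h$,*

$$2\,\mathrm{KL}(\mathsf P_h\|\mathsf Q)\le\sum_j\int_{\Delta_j}|h-\bar h_j|^2+\sum_j\frac{|\bar h_{j+1}-\bar h_j|^2}{\ell_j}+k\sum_{i\ge1}g(e_i)+k\log K+\sup|h|^2,$$

*where $\bar h_j$ is the mean of $h$ over $\Delta_j$.*

*Proof:* Decompose $Z$ into its increments over the $\Delta_j$, divided by $\sqrt{m_j}$, and the remaining bridges, which are independent of these increments. Under $\mathsf Q$, let the bridges be independent standard Brownian bridges. They contribute the first term.

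Under $\mathsf P_h$, the normalized increments have means $\sqrt{m_j}\,\bar h_j$ and identity covariance. Under $\mathsf Q$, let their $k$ coordinates be independent and centered Gaussian with precision matrix $\Pi$. Here $\Pi$ has the eigenvectors of $\Lambda$, with eigenvalue $1/K$ for $i=0$ and $\min(e_i,1)$ for $i\ge1$. The other terms follow from

$$2\,\mathrm{KL}\big(\mathcal N(y,\mathrm{Id})\,\|\,\mathcal N(0,\Pi^{-1})\big)=y^\top\Pi y+\operatorname{tr}\Pi-P-\log\det\Pi.\qquad∎$$

### C. Arbitrary Paths

We prove the upper bound in (i). In this subsection, $C$ is an absolute constant. Take a loop with $S=(Kv^2)^{1/3}\ge1$.

Cut $[0,K)$ into $\lceil S\rceil$ equal intervals. Halve an interval $\Delta$ as long as $|\Delta|\,\mathrm{TV}(h;\Delta)^2>1$. At depth $i$ there are at most $\mathrm{TV}(h)\sqrt{2^{-i}K/S}$ splits. Since $v\sqrt K=S^{3/2}$, the number $P$ of final pieces satisfies $\mathbb EP\le6S$. Each piece has $\int_{\Delta_j}|h-\bar h_j|^2\le1$.

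Put $s_j=|\bar h_{j+1}-\bar h_j|$, so that $\sum_js_j\le\mathrm{TV}(h)$. Let $\delta=v/(kS)$ and $n_j=\lfloor s_j/\delta\rfloor+1$. Let $\Xi$ consist of the partition and the integers $n_j$.

The partition has a prefix code of at most $2P$ bits. A geometric code of mean $k+1$ describes $n_j$ with at most $\log(k+1)+(n_j-1)/k$ nats. Therefore the entropy of $\Xi$ is at most $CS\log(2k)$.

For $\lambda>0$, use the string with $\ell_j=\delta n_j/\lambda$, which depends only on $\Xi$. Then

$$\sum_j s_j^2/\ell_j\le\lambda\,\mathrm{TV}(h),\qquad \mathbb E\,\ell_{\rm tot}\le(1+6/k)\,v/\lambda.$$

The information $I(h;z)$ is at most the entropy of $\Xi$ plus $\mathbb E\,\mathrm{KL}(\mathsf P_h\|\mathsf Q)$. Lemmas 7 and 8 and Jensen's inequality now give

$$2I(h;z)\le\lambda v+k\kappa\sqrt{(1+6/k)Kv/\lambda}+CS\log(2k)+k\log K+\sup|h|^2,$$

where the supremum also ranges over the support of $h$. The minimum over $\lambda$ of the first two terms is $c_\star(1+6/k)^{1/3}k^{2/3}S$.

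Apply this bound to the concatenation of $b$ independent copies of an arbitrary loop. The quantities $K$, $v$, $S$, and $I(h;z)$ are all multiplied by $b$, while $\sup|h|$ is unchanged. Dividing by $S$ and letting $b\to\infty$ removes the last two terms. By Lemma 4,

$$\Gamma_k\le c_\star(1+6/k)^{1/3}k^{2/3}+C\log(2k).$$

This proves (i).

### D. Steady Drift

Fix a large $K$, let $n=\lfloor(T/(KV))^{2/3}\rfloor$, and cut time into blocks of $K$ windows. There are $(1+o(1))(TV^2/K)^{1/3}$ blocks. Anchor each block at the point of $\Theta_n$ nearest to its first coefficient vector. For large $n$, Lemma 5 (iii) applies, and the window means lie in

$$\mathcal H=\{h\in\mathcal H_K:\ |h_{j+1}-h_j|\le s\text{ for all }j\},\qquad s=(1+1/K)/K.$$

Use Lemma 8 with unit masses and equal lengths $\ell$. The eigenvalues are $4\sin^2(\pi i/(2K))/\ell$. Since $g$ is nonincreasing and $\int_0^1g(\omega^2)\,d\omega=4/3$,

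$$\sum_{i\ge1}g(e_i)\le\frac K\pi\int_0^\pi g\Big(\frac{4\sin^2(\omega/2)}{\ell}\Big)d\omega=\Big(\frac4{3\pi}+o(1)\Big)K\sqrt\ell\qquad(\ell\to0).$$

Choose $\ell$ to minimize $s^2/\ell+4k\sqrt\ell/(3\pi)$. Every law on $\mathcal H$ then satisfies

$$2I(h;z)\le(c_\circ+\varepsilon_K)\,k^{2/3}K^{1/3},$$

where $\varepsilon_K\to0$ as $K\to\infty$.

Lemma 3 with $a=0$ and Lemma 5 (iii) give the same bound, plus a constant independent of $K$, for the regret on each block. Aggregating over the anchors as in Section IV-A adds another such constant per block and $O(\log T)$ once. Summing over the blocks and then letting $K\to\infty$ proves (iii). ∎

## VI. Concluding Remarks

For regular ARIMA models with bounded noise of constant variance, the first-order cost of time variation is determined by the horizon, the Fisher path length, and the number of coefficients. At large order, evenly spaced breaks account for all of this cost, and drift of bounded speed does not. It remains open to compute $c_k$ for small $k$, to attain the sharp constant with a fast recursion, and to treat noise whose variance changes over time.

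## APPENDIX

### A. Proofs of Lemma 3 and Lemma 4

*Proof of Lemma 3:* The rules form a convex, weakly compact subset of $L^2$ of the standard Gaussian measure. The average of $r(\hat h,h)-a\,\mathrm{TV}(h)$ under a law on $\mathcal H$ is convex and lower semicontinuous in the rule. It is linear and weakly continuous in the law. Sion's minimax theorem [21] gives a saddle point. Its rule agrees almost everywhere with the posterior mean $\mathbb E[h_j|z_1,\dots,z_{j-1}]$ under the maximizing law, and this posterior mean is continuous.

For any law on $\mathcal H$, let $\tilde h_j=\mathbb E[h_j|z_1,\dots,z_j]$. In a Gaussian channel, twice the mutual information equals the integral of the minimum mean-square error over the signal-to-noise ratio [15]. That error is nonincreasing in the ratio, so

$$\mathbb E|h_j-\tilde h_j|^2\le2I(h_j;z_j\,|\,z_1,\dots,z_{j-1}).$$

The right-hand sides sum to $2I(h;z)$. Predict $h_1$ by $0$ and $h_{j+1}$ by $\tilde h_j$. Since

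$$|h_{j+1}-\tilde h_j|^2\le|h_j-\tilde h_j|^2+4H|h_{j+1}-h_j|,$$

the Bayes risk is at most $2I(h;z)+5H^2$. This bounds the value.

For (7), round $h_1$ to a nearest point $\zeta$ of $a^{-1}\mathbb Z^k$. The entropy of $\zeta$ is at most $C\log a$. Conditionally on $\zeta$, apply (5) to $(h_j-\zeta)_j$ and use

$$\Gamma(Kv^2)^{1/3}\le av+4\Gamma^3K/(27a^2).$$

Since $|h_1-\zeta|\le\sqrt k/a$, we get $2I(h;z)\le a\,\mathbb E\,\mathrm{TV}(h)+4\Gamma^3K/(27a^2)+C\log a$. ∎

*Proof of Lemma 4:* Multiplying $h$ by an independent random sign preserves $v$. It does not reduce $I(h;z)$, which is concave in the input law. We may therefore assume that $\mathbb Eh_K=0$.

Concatenate $b$ independent copies, each translated by the endpoint reached so far, and append a zero. The result is a loop of duration $bK+1$. Its expected length is $bv+O(\sqrt b)$, because the last jump is a sum of $b$ independent, centered, bounded vectors. By the chain rule over the copies, its information is at least $b\,I(h;z)$. Let $b\to\infty$. ∎

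### B. Proof of Lemma 5

By compactness, there is a $\rho<1$ such that the impulse responses of $A_\vartheta^{-1}$, $B_\vartheta^{-1}$, and products of up to three of them are bounded by $C\rho^i$ on a neighborhood of $\Theta$. Since $|Y_t|\le D$, the function $f_t$ and its first two derivatives are uniformly bounded there.

Put $\theta_t=\theta_1$ for $t\le0$, and define

$$w_t=\sum_{i\ge0}\rho^i|\theta_{t-i}-\theta_{t-i-1}|.$$

Then $w_t\le C$ and $\sum_{t\le T}w_t\le CV(\theta)$.

Equation (1) reads $A_\vartheta Y=B_\vartheta\epsilon+\chi$, where $|\chi_t|\le C|\theta_t-\vartheta|$. Hence $\mu_t-f_t(\vartheta)=(B_\vartheta^{-1}\chi)_t$. Together with

$$\sum_i\rho^i|\theta_{t-i}-\vartheta|\le C(|\theta_t-\vartheta|+w_t),$$

this proves (i).

On the windows in (ii), we have $\sum_tw_t\le C+O(n^{-1/2})$. Applying (i) at $\theta_t$ and expanding $f_t$ around $\vartheta$ gives

$$\mu_t=f_t(\vartheta)+n^{-1/2}\psi_t^\top h(t)+O(1/n)+O(w_t). \tag{11}$$

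The entries of $\nabla f_t(\vartheta)$ are lags of

$$B_\vartheta^{-1}Y=A_\vartheta^{-1}\epsilon+(A_\vartheta B_\vartheta)^{-1}\chi,\qquad B_\vartheta^{-2}A_\vartheta Y=B_\vartheta^{-1}\epsilon+B_\vartheta^{-2}\chi.$$

Thus $\psi_t=\psi_t^\circ+O(n^{-1/2}+w_t)$, where $\psi_t^\circ=\sum_{i\ge1}\gamma_i\epsilon_{t-i}$, $|\gamma_i|\le C\rho^i$, and $\sum_i\gamma_i\gamma_i^\top=\mathrm{Id}$.

By Assumption 1, $\mathbb E[\psi_t^\circ\psi_t^{\circ\top}|\mathcal F_s]=\mathrm{Id}+O(\rho^{t-s})$ for $0\le s<t$. Every partial sum of $\psi_t^\circ\psi_t^{\circ\top}-\mathrm{Id}$ over the windows therefore has second moment $O(n)$. The summands are bounded, so Chebyshev's inequality on an arbitrarily fine finite grid of times gives

$$\max_{t'}\Big\|\frac1n\sum_{t\le t'}(\psi_t\psi_t^\top-\mathrm{Id})\Big\|\to0\quad\text{in }L^1, \tag{12}$$

where $t$ and $t'$ range over the windows.

By (11), (12), and summation by parts against $h(t)$,

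$$z_j=h_j+n^{-1/2}\sum_{t\in W_j}\psi_t\epsilon_t+o_{L^1}(1).$$

The martingale increments in this sum are $O(n^{-1/2})$. By (12), their conditional covariances over each window sum to $\mathrm{Id}+o_{L^1}(1)$. The martingale central limit theorem [22, Ch. 3] gives joint convergence to independent standard Gaussian vectors. The argument applies along every sequence of paths, noise laws, anchors, and starting times, which gives the uniformity in (ii).

For (iii), (11) yields

$$\hat Y_t-\mu_t=n^{-1/2}\psi_t^\top(\hat h_j-h(t))+O(1/n)+O(w_t).$$

Square this identity and sum over the windows. The remainders and cross terms contribute at most $C+o(1)$. By (12) and summation by parts, the main term equals

$$\sum_j|\hat h_j-h_j|^2+\frac1n\sum_j\sum_{t\in W_j}|h(t)-h_j|^2+o_{L^1}(1).$$

The second sum is at most $H^2$. The rule is bounded and continuous, and $\mathcal H_K$ is compact. By (ii), the expectation of the first sum is therefore $r(\hat h,h)+o(1)$, uniformly. ∎

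### C. Proof of Lemma 7

Multiplying all masses by a number and dividing all lengths by the same number preserves the eigenvalues. It therefore suffices to show that

$$\Phi:=\sum_{i\ge1}g(e_i)-\frac\kappa2(m_{\rm tot}+\ell_{\rm tot})\le0.$$

*Step 1: Removing eigenvalues.* We show that the eigenvalues $e_i\ge1$ can be deleted without increasing $m_{\rm tot}\ell_{\rm tot}$.

Let $y_i$ be orthonormal eigenvectors of $\Lambda$, and put $\phi_i(j)=y_i(j)/\sqrt{m_j}$. The spectral formula for the resistance between the two ends of the string is

$$\ell_{\rm tot}=\sum_{i\ge1}\frac{(\phi_i(1)-\phi_i(P))^2}{e_i}.$$

The corner entry of the resolvent of a tridiagonal matrix is a constant divided by its characteristic polynomial. Comparing residues and using $\phi_0^2=1/m_{\rm tot}$ gives, for $i\ge1$,

$$\phi_i(1)\phi_i(P)=\frac{(-1)^i}{m_{\rm tot}\prod_{j\ge1,\,j\ne i}|1-e_i/e_j|}.$$

Consequently,

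$$m_{\rm tot}\ell_{\rm tot}\ge\sum_{i\text{ odd}}\frac4{e_i\prod_{j\ge1,\,j\ne i}|1-e_i/e_j|}. \tag{13}$$

Equality holds for mirror-symmetric strings, for which $\phi_i(P)=(-1)^i\phi_i(1)$.

Every finite set of distinct real numbers is the spectrum of a symmetric, mirror-symmetric tridiagonal matrix with negative off-diagonal entries [18], [23]. Take such a matrix whose spectrum consists of the $e_i<1$. By the Perron–Frobenius theorem, its kernel is spanned by a positive, mirror-symmetric vector $y$. Multiplying the matrix on both sides by $\operatorname{diag}(y)$ gives zero row sums. It is therefore the matrix of a mirror-symmetric string with masses $y_j^2$.

Deleting the largest eigenvalues removes terms from (13), and it removes factors in $(0,1)$ from the remaining denominators. The new string thus has no larger $m_{\rm tot}\ell_{\rm tot}$. After rescaling it so that $m_{\rm tot}=\ell_{\rm tot}$, it has no smaller $\Phi$. If no positive eigenvalue remains, then $\Phi<0$ to begin with.

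*Step 2: An extremal string.* List the masses and lengths alternately as

$$(x_1,\dots,x_{2P-1})=(m_1,\ell_1,m_2,\dots,m_P).$$

Put $b_i=1/(x_ix_{i+1})$ for $1\le i\le2P-2$, and $b_0=b_{2P-1}=0$. Then $\operatorname{tr}\Lambda=\sum_ib_i$. The matrix-tree theorem gives $\prod_{i\ge1}e_i=m_{\rm tot}/\prod_ix_i$. If all eigenvalues are at most one, it follows that

$$\Phi=\sum_ib_i-(P-1)+\sum_i\log x_i-\log m_{\rm tot}-\frac\kappa2\sum_ix_i. \tag{14}$$

Suppose that some string, with $P_0$ masses, has $\Phi>0$. Consider the strings with $2\le P\le P_0$ masses and all eigenvalues at most one. They satisfy $b_i\le1$, since each $b_i$ is at most a diagonal entry of $\Lambda$. On this set, (14) tends to $-\infty$ as $\max_ix_i\to\infty$. Moreover, an upper bound on the $x_i$ implies a positive lower bound, since $x_ix_{i+1}\ge1$. Hence $\Phi$ attains its maximum on this set.

By Step 1, this is also the maximum over all strings with at most $P_0$ masses, and some maximizer has all eigenvalues strictly below one. Formula (14) holds near that maximizer, so its partial derivatives vanish there. The term $-\log m_{\rm tot}$ has nonpositive partial derivatives, and we obtain

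$$0<\frac\kappa2x_i\le1-b_{i-1}-b_i.$$

Multiplying two consecutive inequalities gives

$$\frac{\kappa^2}4\le b_i(1-b_{i-1}-b_i)(1-b_i-b_{i+1}),\qquad1\le i\le2P-2. \tag{15}$$

*Step 3: The contradiction.* The derivative $G'(x)$ has the sign of $3-6/x-\log x$. This expression has exactly two zeros, one in $(3,4)$ and the other at $\nu$. Thus $G$ decreases, then increases up to $\nu$, and then decreases. In particular, $\kappa\ge G(12)>0.476$. Also $G(1/0.46)<0.473$. It follows that

$$G(x)\le\kappa\qquad\text{for all }x\ge1/0.46. \tag{16}$$

Suppose that some $b_j\ge0.46$. Since $2P-2\ge2$, we can apply (15) at an index adjacent to $j$. This gives

$$0.056<\frac{\kappa^2}4\le\max_{0\le b\le0.54}b(0.54-b)(1-b)<0.055,$$

which is impossible. Hence every $b_i<0.46$.

Finally, insert the bounds

$$\sum_i\log x_i-\log m_{\rm tot}\le-\frac12\sum_{i=1}^{2P-2}\log b_i,\qquad \sum_ix_i\ge\sum_{i=1}^{2P-2}b_i^{-1/2}$$

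into (14). The first holds because $\sqrt{m_1m_P}\le m_{\rm tot}$, and the second follows from the arithmetic-geometric mean inequality. By (16),

$$\Phi\le\sum_{i=1}^{2P-2}\frac{G(1/b_i)-\kappa}{2\sqrt{b_i}}\le0,$$

contrary to the assumption.

For sharpness, take $m_j=1$ and $\ell_j=\nu$. All eigenvalues are at most $4/\nu<1$. The trace and determinant formulas give $\sum_{i\ge1}g(e_i)=(P-1)\kappa\sqrt\nu-\log P$, while $m_{\rm tot}\ell_{\rm tot}=P(P-1)\nu$. ∎

## REFERENCES

[1] D. Ding, J. Yuan, and M. R. Jovanović, "Discounted online Newton method for time-varying time series prediction," in *American Control Conference*, 2021.

[2] O. Anava, E. Hazan, S. Mannor, and O. Shamir, "Online learning for time series prediction," in *Conference on Learning Theory*, 2013.

[3] C. Liu, S. C. Hoi, P. Zhao, and J. Sun, "Online ARIMA algorithms for time series prediction," in *AAAI Conference on Artificial Intelligence*, 2016.

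[4] D. Baby and Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," in *Advances in Neural Information Processing Systems*, 2019.

[5] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," in *Conference on Learning Theory*, 2021.

[6] Y.-J. Zhang, P. Zhao, and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," in *International Conference on Machine Learning*, 2025.

[7] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[8] Y. Li *et al.*, "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

[9] E. Moulines, P. Priouret, and F. Roueff, "On recursive estimation for time varying autoregressive processes," *Ann. Statist.*, vol. 33, 2005.

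[10] C. Giraud, F. Roueff, and A. Sanchez-Perez, "Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes," *Ann. Statist.*, vol. 43, 2015.

[11] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[12] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[13] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[14] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] A. No and T. Weissman, "Minimax filtering regret via relations between information and estimation," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

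[17] M. G. Krein, "On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability," *Amer. Math. Soc. Transl. (2)*, vol. 1, 1955.

[18] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, rev. ed. AMS Chelsea, 2002.

[19] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, 1967.

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[22] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[23] C. de Boor and G. H. Golub, "The numerically stable reconstruction of a Jacobi matrix from spectral data," *Linear Algebra Appl.*, vol. 21, 1978.
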